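# CORNERS AND THE MINTY VARIATIONAL PRINCIPLE IN SET-VALUED OPTIMIZATION*

Claude

*Autonomous unpublished manuscript*

A set-valued Minty variational inequality is imposed at every point of every value of the objective. We ask what is lost when the corners of the values are left out. The objective has compact convex values in $\mathbb R^n$ and is $\frac12$-Hölder along rays, with no generalized convexity. We prove that corners whose normals are interior to the polar of the ordering cone can be left out without losing ideal minimality. All corners can be left out without losing weak minimality, provided that their angles are bounded by a number smaller than the angular inradius of the polar cone. The exponent $\frac12$ and the inradius are sharp for every closed convex pointed ordering cone with nonempty interior, in every dimension $n\ge2$.

*__2020 Mathematics Subject Classification:__ 49J40, 49J53, 90C29, 52A20.
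**Key words:** Set-valued optimization, Minty variational principle, singular boundary points, space-filling curves.

**1. Introduction.** Let $K$ be a convex subset of a real linear space, and let $f:K\to\mathbb R$ be lower semicontinuous along the rays from $x^*\in K$. The Minty variational principle says that $x^*$ minimizes $f$ as soon as the lower Dini derivative satisfies the variational inequality (VI)

$$f'_-(x,x^*-x)\le0,\quad x\in K. \tag{1}$$

No convexity of $f$ is needed [2]. For weak solutions of vector problems the principle fails in general. It has been established under convexity or pseudoconvexity assumptions in [8], [12], [4], and for set-valued objectives in [9], [5], [6], [7]. The nonconvex case is left open in [7].

Ginchev and Rocca [9] write the inequality for a set-valued function $F$ at all pairs $(x,y)$ with $y\in F(x)$. This suggests two questions. Is the inequality needed when $y$ is a corner of $F(x)$? And can bluntness of the corners take the place of convexity of $F$? The corners form a small set, which is countable for a plane convex body. On the other hand, the values of a single-valued function consist of corners only.

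We answer both questions for functions with compact convex values in $\mathbb R^n$ that are $\frac12$-Hölder along rays. For such functions Theorem 3.1 strengthens [9, Theorem 3.2]: corners whose normals are interior to the polar cone may be omitted. Theorem 3.2 is a Minty principle for weak minimizers in which a bound on the corner angles replaces generalized convexity. Theorem 4.1 shows that both results fail when the modulus $\sqrt h$ is relaxed by a logarithmic factor. Theorem 4.2 shows that the threshold for the angles cannot be raised, even for Lipschitz functions.

The main step is to prove that the moving corners of a $\frac12$-Hölder family of convex sets cannot remove a set of positive volume. We use last exit times, as in viability theory [1], and the usual splitting of singular points into countably many classes, cf. [13]. The first counterexample is built on Lebesgue's space-filling curve [11].

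**2. Preliminaries.** Throughout, $Y=\mathbb R^n$, $n\ge2$, is Euclidean, with closed unit ball $B$ and unit sphere $S$. The cone $C\subset Y$ is closed, convex and pointed, with nonempty interior, and $C'$ is its positive polar. By separation, $\operatorname{int}C\cap\operatorname{int}C'$ contains a unit vector $e$. We write $y=(p,q)$ for $y=p+qe$, $p\perp e$, and fix $\Lambda>0$ with $\{q\ge\Lambda|p|\}\subset C$.

We study the problem

$$\min\nolimits_C F(x),\quad x\in K, \tag{2}$$

where $F:K\rightsquigarrow Y$ has nonempty compact convex values. The solution concepts are those of [9]. A point $x^*\in K$ is a *set $a$-minimizer* if $F(x)\subset F(x^*)+C$ for all $x\in K$. It is a *set $w$-minimizer* if no $x\in K$ satisfies $F(x^*)\subset F(x)+\operatorname{int}C$. A pair $(x^*,y^*)$ with $y^*\in F(x^*)$ is a *$w$-minimizer* if $F(K)$ misses $y^*-\operatorname{int}C$; then $x^*$ is a set $w$-minimizer. Put $\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle$. By separation, $F(x^*)\subset F(x)+\operatorname{int}C$ holds exactly when $\phi_\xi(x)<\phi_\xi(x^*)$ for all $\xi\in C'\cap S$.

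We call $F$ *radially $\frac12$-Hölder at $x^*$* if, for each $x\in K$, the function $s\mapsto F(x+s(x^*-x))$ is $\frac12$-Hölder on $[0,1]$ for the Hausdorff distance $d_H$.

For a closed convex set $M$ and $y\in M$, let $N_M(y)=\{\xi\mid\langle\xi,z-y\rangle\ge0\text{ for all }z\in M\}$ be the cone of inner normals. The point $y$ is a *corner* of $M$ if $\dim N_M(y)\ge2$. Put

$$N(x,y)=N_{F(x)}(y)\cap C'\cap S.$$

This set is nonempty exactly when $y$ is weakly minimal in $F(x)$. A corner $y$ of $F(x)$ is *proper* if $\emptyset\ne N(x,y)\subset\operatorname{int}C'$. We say that $F$ has *corner angles at most $\theta$* if every $N(x,y)$ has angular diameter at most $\theta$.

For $\xi\in C'\cap S$, let $r(\xi)$ be the angular distance from $\xi$ to $S\setminus\operatorname{int}C'$. The *angular inradius* of $C'$ is $r_C=\max r(\xi)\in(0,\pi/2)$. For the Pareto cone, $r_C=\arcsin(1/\sqrt n)$.

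As in [3], [9], the space $\tilde Y$ is obtained by adding to $Y$ an infinite element $v_\infty$ for each direction $v\ne0$. Here $y_k\to v_\infty$ means that $|y_k|\to\infty$ and $y_k/|y_k|\to v/|v|$. For a cone $M$ put $M_\infty=\{v_\infty\mid v\in M\setminus\{0\}\}$. The Dini derivative is the upper limit in $\tilde Y$

$$F'(x,y;u)=\operatorname*{Limsup}_{t\to0^+}\frac1t\big(F(x+tu)-y\big). \tag{3}$$

Let $T(x,y)=\operatorname{cl}\operatorname{cone}(F(x)+C-y)\subset Y$. We consider the inequalities

$$F'(x,y;x^*-x)\cap\big((-C)\cup(-\operatorname{int}C)_\infty\big)\ne\emptyset, \tag{4}$$

$$F'(x,y;x^*-x)\not\subset\operatorname{int}T(x,y)\cup T(x,y)_\infty . \tag{5}$$

The first, imposed for all $x\in K$ and $y\in F(x)$, is the inequality of [9, Theorem 3.2]. We say that $x^*$ *solves* (5) if (5) holds for all $x\in K$ and all weakly minimal $y\in F(x)$. Both inequalities will be used through the following property of a vector $\xi$:

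$$F'(x,y;x^*-x)\text{ contains some }v\in Y\text{ with }\langle\xi,v\rangle\le0,\text{ or some }v_\infty\text{ with }\langle\xi,v\rangle<0. \tag{6}$$

Inequality (4) implies (6) for all $\xi\in C'\cap S$. Since $T(x,y)$ is the positive polar of $N(x,y)$, inequality (5) says that (6) holds for some $\xi\in N(x,y)$. Thus (4) implies (5) at weakly minimal points.

**Remark 2.1.** If $F(x)\subset y+C$, for instance if $F$ is single-valued, then $T(x,y)=C$ and (5) is the weak inequality of [9, Theorem 3.4]. At other points one cannot keep $C$ in place of $T(x,y)$. Take the $C$-convex function $F(x)=xB$ on $K=[0,1]$, and $x^*=0$. The derivative is $\{0\}$ for $x=0$ and contains a half-space for $x>0$, so it always has a finite element outside $\operatorname{int}C$. Yet $F(0)\subset F(1)+\operatorname{int}C$. In particular, [9, Theorem 3.4] does not hold as stated.

Inequality (5) is stronger than the scalarized VI of [6], which asks for one $\xi\in C'\cap S$ with $(\phi_\xi)'_-(x,x^*-x)\le0$ at each $x$. The shape of the values cannot help with that VI, since it is the same for $f(x)$ and for $f(x)+M$ with $M$ compact and convex.

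## 3. Minty VI away from the corners.

We begin with a fact about plane curves. A $\frac12$-Hölder curve can fill a square, as Hilbert's curve does. It cannot do so if a cone of directions is forbidden to its chords.

**Lemma 3.1.** *Let $T\subset\mathbb R$ be compact and let $g=(p,q):T\to\mathbb R^2$ be $\frac12$-Hölder. Assume that*

$$q(s')-q(s)\ge-\Lambda|p(s')-p(s)|\quad\text{for all }s<s'\text{ in }T. \tag{7}$$

*Then $g(T)$ has area zero.*

**Proof.** Extend $g$ to a $\frac12$-Hölder function on $\mathbb R$, and multiply it by a positive constant so that $|g(s)-g(s')|^2\le|s-s'|$. Let $\mu(s)$ be the area of $g(T\cap(-\infty,s])$. For $s<s'$,

$$0\le\mu(s')-\mu(s)\le\operatorname{area}g(T\cap[s,s'])\le\pi(s'-s).$$

Suppose that $g(T)$ has positive area. Then $\mu$ is Lipschitz and not constant, so $\mu'(s_0)=2\kappa>0$ for some $s_0$. Fix an integer $N\ge1$ with $1/\kappa-N\kappa/16<-\Lambda$. If $h$ is small and $I=[s_0,s_0+h]$, differentiability at $s_0$ gives

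$$\operatorname{area}g(T\cap J)\ge\kappa|J|\quad\text{for all closed intervals }J\subset I\text{ with }|J|\ge16^{-N}\kappa^2h. \tag{8}$$

This includes $J=I$, because $2\kappa\le\pi$.

Call a pair $s<s'$ in $T\cap I$ a *chord* if its width $\ell=p(s')-p(s)$ is positive. Its slope is $(q(s')-q(s))/\ell$. The set $g(T\cap I)$ has area at least $\kappa h$ and height at most $\sqrt h$. Hence, after replacing $p$ by $-p$ if necessary, there is a chord of width at least $\kappa\sqrt h$ and slope at most $1/\kappa$.

Consider any chord $(s,s')$ of width $\ell\ge4^{1-N}\kappa\sqrt h$ and slope $m$. Choose $t\in(s,s')$ with $p(t)=p(s)+\ell/2$. Then $s'-t\ge\ell^2/4$, so $J=[t,t+\ell^2/16]$ lies in $(s,s')$. The set $g(T\cap J)$ lies in the strip $|p-p(t)|\le\ell/4$, and by (8) its area is at least $\kappa\ell^2/16$. It therefore contains a point $g(s'')$, $s''\in T\cap J$, at vertical distance at least $\kappa\ell/16$ from the line through $g(s)$ and $g(s')$.

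If this point is below the line, pass to the chord $(s,s'')$. If it is above, pass to $(s'',s')$. The new chord has width between $\ell/4$ and $\ell$, and slope at most $m-\kappa/16$. After $N$ such steps we reach a chord of slope less than $-\Lambda$, contrary to (7). □

Fix $x^*,x\in K$ and $\varepsilon>0$, and put

$$x_s=x+s(x^*-x),\qquad A_s=F(x_s)+C-\varepsilon se,\qquad 0\le s\le1.$$

**Lemma 3.2.** *Let $F$ be radially $\frac12$-Hölder at $x^*$, and let $0\le s_0<s_1\le1$. For almost every $z\in A_{s_0}\setminus A_{s_1}$ there are $s\in[s_0,s_1)$, $y\in F(x_s)$ and $\xi\in N(x_s,y)$ such that:*

i) *$z\in A_s$ and $N_{A_s}(z)=\mathbb R_+\xi$;*

ii) *property* (6) *fails for $\xi$ at $(x_s,y)$;*

iii) *if $\xi\in\operatorname{int}C'$, then $N(x_s,y)=\{\xi\}$ and $y$ is not a corner of $F(x_s)$.*

**Proof.** Each $A_s$ is the epigraph of a finite convex function $f_s$ on $e^\perp$. Since $B+(1+\Lambda)e\subset C$, there is $L$ with $|f_s-f_{s'}|\le L|s-s'|^{1/2}$ everywhere. For $z=(p,q)\in A_{s_0}\setminus A_{s_1}$ put

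$$\tau(z)=\max\{s\in[s_0,s_1]\mid z\in A_s\}<s_1.$$

The function $\tau$ is upper semicontinuous, and $q=f_{\tau(z)}(p)$.

We first show that $f_{\tau(z)}$ is differentiable at $p$ for almost every $z$. Let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $e^\perp$. A convex function is differentiable wherever all its partial derivatives exist [10, Theorem 25.2]. So at a point of nondifferentiability there are an index $i$ and rationals $a$ and $b>0$ with

$$f_{\tau(z)}(p+te_i)\ge q+at+b|t|\quad\text{for all }t\in\mathbb R. \tag{9}$$

Fix $i,a,b$, and let $Z$ be the Borel set of those $z$ that satisfy (9). Let $z=(p,q)$ and $z'=(p+te_i,q')$ belong to $Z$. Applying (9) at both points, we get

$$|q'-q-at|+b|t|\le L|\tau(z)-\tau(z')|^{1/2}.$$

Thus $\tau$ is injective on each section of $Z$ by a plane parallel to $e_i$ and $e$, and its inverse is $\frac12$-Hölder. If $\tau(z)<\tau(z')$, then $z\notin A_{\tau(z')}\supset z'+C$, and so $q'-q>-\Lambda|t|$. The inverse, extended to the closure of its domain, therefore satisfies (7). By Lemma 3.1 all these sections have area zero, and $Z$ is null by Fubini's theorem. There are only countably many triples $(i,a,b)$, so the claim follows.

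Now let $s=\tau(z)$ and let $f_s$ be differentiable at $p$. Then i) holds for the unit vector $\xi$ in the direction $(-\nabla f_s(p),1)$. Write $z=y+c-\varepsilon se$ with $y\in F(x_s)$ and $c\in C$. Then $\xi\in N(x_s,y)$ and $\langle\xi,c\rangle=0$.

Suppose that (6) holds. Then there are $h_k\to0^+$ and $y_k\in F(x_{s+h_k})$ such that either $(y_k-y)/h_k\to v$ with $\langle\xi,v\rangle\le0$, or $(y_k-y)/|y_k-y|\to v$ with $\langle\xi,v\rangle<0$. Choose $\zeta_k\in\partial f_{s+h_k}(p)$. By [10, Theorem 24.5], the vectors $\xi_k=(-\zeta_k,1)$ converge to a positive multiple of $\xi$. Since $z+y_k-y-\varepsilon h_ke\in A_{s+h_k}$, the subgradient inequality gives

$$f_{s+h_k}(p)-q\le\langle\xi_k,y_k-y\rangle-\varepsilon h_k.$$

In both cases the right-hand side is negative for large $k$. Hence $z\in A_{s+h_k}$, contrary to the definition of $\tau(z)$. This proves ii).

Finally, if $\xi\in\operatorname{int}C'$, then $c=0$, and so $N_{F(x_s)}(y)\cap C'=N_{A_s}(z)=\mathbb R_+\xi$. The convex cone $N_{F(x_s)}(y)$ then agrees with a ray near $\xi$, so it has dimension one. This proves iii). □

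### 3.1. Case 1: VI (4) and $a$-minimizers.

Here the angles are not restricted.

**Theorem 3.1.** *Let $F$ be radially $\frac12$-Hölder at $x^*$. Assume that* (4) *holds for all $x\in K$ and all $y\in F(x)$ that are not proper corners. Then $x^*$ is a set $a$-minimizer of problem* (2).

**Proof.** Suppose that $F(x)\not\subset F(x^*)+C$. For small $\varepsilon$ we have $A_0\not\subset A_1$. Since $A_1$ is closed and $A_0$ is the closure of its interior, $A_0\setminus A_1$ has interior points. Take $s,y,\xi$ from Lemma 3.2. By ii), inequality (4) fails at $(x_s,y)$, so $y$ is a proper corner. Then $\xi\in\operatorname{int}C'$, and iii) gives a contradiction. □

### 3.2. Case 2: VI (5) and $w$-minimizers.

Now all corners are left out.

**Theorem 3.2.** *Let $F$ be radially $\frac12$-Hölder at $x^*$ and have corner angles at most $\theta<r_C$. Assume that* (5) *holds for all $x\in K$ and all weakly minimal $y\in F(x)$ that are not corners. Then $\phi_\xi$ is nondecreasing along the rays from $x^*$ for every $\xi\in C'\cap S$ with $r(\xi)>\theta$. In particular, $(x^*,y^*)$ is a $w$-minimizer for some $y^*\in F(x^*)$, and $x^*$ is a set $w$-minimizer of problem* (2).

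**Proof.** Fix such a $\xi$, together with $x\in K$ and $\varepsilon>0$. We claim that the continuous function

$$m(s)=\min_{z\in A_s}\langle\xi,z\rangle=\phi_\xi(x_s)-\varepsilon s\langle\xi,e\rangle$$

is nonincreasing. Otherwise there are $s_0<s_1$ with $m(s)>m(s_0)$ for all $s\in(s_0,s_1]$. Let $y_0$ minimize $\langle\xi,\cdot\rangle$ on $F(x_{s_0})$, and put $z_0=y_0-\varepsilon s_0e$. The unit normals of $A_{s_0}$ at $z_0$ form the set $N(x_{s_0},y_0)$. This set contains $\xi$ and has diameter at most $\theta<r(\xi)$, so it lies in $\operatorname{int}C'$.

Any limit of unit normals of $A_s$ at $z$, as $(s,z)\to(s_0,z_0)$, is a normal of $A_{s_0}$ at $z_0$. Hence, after moving $s_1$ closer to $s_0$, we find an open neighbourhood $U$ of $z_0$ such that all unit normals of $A_s$ at points of $U$ lie in $\operatorname{int}C'$ for $s\in[s_0,s_1]$.

Since $z_0\notin A_{s_1}$, the set $(U\cap A_{s_0})\setminus A_{s_1}$ has interior points. Lemma 3.2 then provides $s$ and a point $y\in F(x_s)$, not a corner, such that $N(x_s,y)$ consists of one vector and (6) fails for that vector. Thus (5) fails at $(x_s,y)$, a contradiction.

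Letting $\varepsilon\to0$ gives the monotonicity of $\phi_\xi$. Since $\theta<r_C$, some $\xi$ has $r(\xi)>\theta$. Any minimizer $y^*$ of $\langle\xi,\cdot\rangle$ on $F(x^*)$ minimizes it on $F(K)$, so $(x^*,y^*)$ is a $w$-minimizer. □

The inequality assumed in Theorem 3.2 holds when $x^*$ solves (5), and also when (4) holds away from the corners. For $\theta=0$ the conclusion extends by continuity to all $\xi\in C'$, so $x^*$ is a set $a$-minimizer.

## 4. Sharpness of the assumptions.

In this section $K=[0,1]$ and $x^*=1$, while $n\ge2$ and $C$ remain arbitrary. If $y\in F(s)$ and $y\in F(s_k)$ for some $s_k\to s^+$, then $0\in F'(s,y;1-s)$, so (4) holds at $(s,y)$. The same is always true for $s=1$.

### 4.1. The Hölder exponent.

Put $\omega(h)=\sqrt h\,(2+\ln(1/h))$ and $\omega(0)=0$. This function is increasing and concave on $[0,1]$, and $\omega(h)=O(h^\alpha)$ for every $\alpha<\frac12$. We first construct a family of convex functions that rises only through its kinks.

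**Lemma 4.1.** *There is a function $w:[-1,1]\times[0,1]\to\mathbb R$, convex and $4$-Lipschitz in its first variable, with $w(\cdot,0)=0$, $w(\cdot,1)=1$ and $|w(\rho,s)-w(\rho,s')|\le\mathrm{const}\cdot\omega(|s-s'|)$, such that at each $(\rho,s)\in(-1,1)\times[0,1)$ one of the following holds:*

a) *$w(\rho,s_k)\le w(\rho,s)$ for some $s_k\to s^+$;*

b) *$w(\cdot,s)$ is not differentiable at $\rho$, and there is $b>0$ such that, for each of the two signs, some sequences $s_k\to s^+$ and $d_k\to0^+$ satisfy*

$$w(\rho\pm d_k,s_k)\le w(\rho\pm d_k,s)-bd_k.$$

**Proof.** *Step 1: a model function.* Construct a Cantor set $\Gamma$ from the interval $[\frac13,\frac23]$ of level $0$. Each interval of level $j-1$ is divided into four equal closed intervals of level $j$, separated by three gaps of length $\lambda_j=4^{-j}/(10j^2)$. This is possible because the gaps have total length less than $\frac13$.

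Assign the square $[0,1]^2$ to the interval of level $0$. If the square $Q(J)$ is assigned to $J$, assign to the four subintervals of $J$, in order, its lower left, lower right, upper left and upper right quarters. This defines Lebesgue's map $g:\Gamma\to[0,1]^2$, with $g(\Gamma\cap J)=Q(J)$. On the squares of a given level, the resulting order extends the coordinatewise order of their lower left vertices. To see this, look at the first level at which the ancestors of two squares differ.

Each gap of level $j$ follows an interval $J$ of level $j$. Mark its two trisection points, and let $g$ send them to the lower right and upper left vertices of $Q(J)$. Let $E_0$ be the compact set consisting of $\Gamma$, the marked points, $0$ and $1$. For $u\in\mathbb R^2$ put

$$\gamma(u)=2(u_1-u_2),\qquad\eta(u)=2(u_1+u_2)-2.$$

Then $u\le u'$ coordinatewise exactly when $\eta(u')-\eta(u)\ge|\gamma(u')-\gamma(u)|$. Define $W(\cdot,0)=0$, $W(\cdot,1)=1$ and

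$$W(\rho,\sigma)=\eta(g(\sigma))+2|\rho-\gamma(g(\sigma))|,\quad\sigma\in E_0\setminus\{0,1\}.$$

Extend $W$ affinely in $\sigma$ to each complementary interval of $E_0$ in $[0,1]$. It is convex and $2$-Lipschitz in $\rho$.

Take distinct $\sigma,\sigma'\in E_0\setminus\{0,1\}$, and let $J$, of level $j-1$, be the smallest interval of the construction that contains both. Then $|\sigma-\sigma'|\ge\lambda_j/3$, while $g(\sigma),g(\sigma')\in Q(J)$. Since $\omega(\lambda_j/3)\ge\mathrm{const}\cdot2^{-j}$, the function $W$ has modulus $\mathrm{const}\cdot\omega$ in $\sigma$ on $E_0$. By concavity of $\omega$, the same is true on $[0,1]$.

We claim that for each complementary interval $(t,t')$ of $E_0$, each $\sigma\in[t,t']$ and each $\rho\in[-1,1]$,

$$W(\rho,\sigma')\le W(\rho,\sigma)\quad\text{for some }\sigma'\in E_0,\ \sigma'\ge t'. \tag{10}$$

As $W$ is affine in $\sigma$ on $[t,t']$, it suffices to treat $\sigma=t$. For $t=0$ use $W(\rho,\frac13)=-2+2|\rho|\le0$. For $t=\frac23$ use $W(\rho,\frac23)\ge2$ and $\sigma'=1$.

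Otherwise $(t,t')$ lies in a gap of some level $j$, following an interval $J$ of that level, and $g(t)$ is a vertex of $Q(J)$ other than the lower left one. Define $u$ by $\gamma(u)=\rho$ and $\eta(u)=W(\rho,t)$. Then $u\ge g(t)$. If $\max(u_1,u_2)\ge1$, then $\eta(u)\ge2-|\rho|\ge1$, and we take $\sigma'=1$. If not, $u$ lies in a half-open dyadic square of level $j$ whose lower left vertex dominates that of $Q(J)$ and differs from it. This square comes after $Q(J)$. Hence $u=g(\sigma')$ for some $\sigma'\in\Gamma$ with $\sigma'\ge t'$, and $W(\rho,\sigma')=\eta(u)=W(\rho,t)$. This proves (10).

*Step 2: iteration.* The function $V(\rho,\sigma)=W(\rho,\sigma)-\sigma$ vanishes for $\sigma=0,1$. Choose $M$ so that $|V|\le M$ and $V$ has modulus $M\omega$ in $\sigma$. Start with $w_0=W$.

Suppose that $w_k$ is affine in $s$ on each complementary interval $(t,t')$ of a compact set $E_k$. For each such interval choose $L\ge1$ with $\partial_sw_k\le L-1$ on $[-1,1]\times(t,t')$. Divide $[t,t')$ into *blocks* $[t_i,t_{i+1})$, where $t_i\uparrow t'$. Take their lengths $h_i$ so small that the numbers $a_i=Lh_i$ satisfy

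$$a_i\le2^{-k-1}\sqrt{h_i},\qquad Ma_i\le2^{-k-1}(t'-t_{i+1}). \tag{11}$$

Put $w_{k+1}=w_k$ for $s\in E_k$. On each closed block, with $\sigma=(s-t_i)/h_i$, put

$$w_{k+1}(\rho,s)=w_k(\rho,s)+a_iV(\rho,\sigma)=\beta(\rho,s)+a_iW(\rho,\sigma). \tag{12}$$

Here $\beta=w_k-L(s-t_i)$ is convex in $\rho$, and $\partial_s\beta\le-1$. Let $E_{k+1}$ be the union of $E_k$ and all the sets $t_i+h_iE_0$. It is compact, and $w_{k+1}$ is affine in $s$ on its complementary intervals.

The difference $w_{k+1}-w_k$ is convex and $2^{-k}$-Lipschitz in $\rho$. It vanishes on $E_k$ and at the ends of the blocks. Since $\omega(h/h_i)\le\omega(h)/\sqrt{h_i}$ for $h\le h_i$, it has modulus $2^{-k}M\omega$ in $s$. So $w_k$ converges uniformly to a function $w$ with the stated regularity and end values. Moreover, $w=w_k$ for $s\in E_k$. If $(t,t')$ is a complementary interval of $E_k$, summing the second bound in (11) over the later steps gives

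$$|w(\rho,s)-w_k(\rho,s)|\le t'-s,\quad s\in[t,t'). \tag{13}$$

*Step 3: the alternative.* Suppose first that, for every $k$, we have $s\in[t,t')$ for some complementary interval $(t,t')$ of $E_k$. For $k\ge1$ this interval lies in a block of length at most $2^{-k}$. By (10) and (12), the closure of this block contains a point $s'\in E_k$, $s'\ge t'$, with $w_k(\rho,s')\le w_k(\rho,s)-(s'-s)$. By (13), $w(\rho,s')\le w(\rho,s)$. Thus a) holds.

Otherwise let $k$ be the first index for which there is no such interval. Then $s\in E_k$ is a limit from the right of points of $E_k$. It lies in a block at whose points in $E_k$ we have $w=\beta+aW$, as in (12). For $k=0$ take the block $[0,1)$, with $\beta=0$ and $a=1$. The corresponding $\sigma$ belongs to $\Gamma$ and is not the right end of any interval of the construction. So for infinitely many $j$, the interval $J\ni\sigma$ of level $j$ is followed by a gap of level $j$.

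Put $\gamma=\gamma(g(\sigma))$. For each sign, one of the two marked points $\sigma'$ of this gap satisfies

$$\gamma(g(\sigma'))=\gamma\pm d,\qquad|\eta(g(\sigma'))-\eta(g(\sigma))|\le d,$$

with some $d\in[0,4\cdot2^{-j}]$. Let $s'\in E_k$ correspond to $\sigma'$. Since $\beta$ is nonincreasing in $s$,

$$w(\rho',s')\le w(\rho',s)-ad\quad\text{whenever }\pm(\rho'-\gamma)\ge d.$$

As $j\to\infty$ we have $s'\to s^+$ and $d\to0$. If $\rho\ne\gamma$, or if $\rho=\gamma$ and $d=0$ infinitely often, the choice $\rho'=\rho$ gives a). In the remaining case $w(\cdot,s)=\beta(\cdot,s)+aW(\cdot,\sigma)$ has a kink at $\rho=\gamma$, and the choice $\rho'=\rho\pm d$ gives b) with $b=a$. □

**Theorem 4.1.** *For every $\theta>0$ there is $F:[0,1]\rightsquigarrow Y$, whose values are convex bodies, with corner angles at most $\theta$ and $d_H(F(s),F(s'))\le\mathrm{const}\cdot\omega(|s-s'|)$, such that:*

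i) *$x^*=1$ satisfies* (4) *at all points that are not corners;*

ii) *$x^*$ solves* (5), *but is not a set $w$-minimizer.*

*There is also a function with the same regularity and property* i), *all of whose corners are proper, for which $x^*$ is not a set $a$-minimizer.*

**Proof.** Since $e\in\operatorname{int}C'$, we can choose $\rho_1<\rho_2<1$ so that $|p|<\rho_1$ and $q>0$ for all $(p,q)\in C'\cap S$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,\rho_1]$ and to $0$ on $[\rho_2,1]$. For small $\delta>0$ put

$$f(\rho,s)=-\sqrt{1-\rho^2}+\delta\chi(\rho)\big(w(\rho,s)+5\rho\big),$$

$$F(s)=\Big\{(p,q)\ \Big|\ |p|\le1,\ f(|p|,s)\le q\le\sqrt{1-|p|^2}\Big\}.$$

The distributional second derivative of $f(\cdot,s)$ is at least $1-O(\delta)$, and its right derivative at $0$ lies in $[\delta,9\delta]$. So $f(\cdot,s)$ is convex and increasing on $[0,1]$, the values $F(s)$ are convex bodies, and $F$ has the stated modulus.

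Every unit normal at a boundary point $y$ is within $O(\delta)$ of $-y$, uniformly in $s$. Hence, for small $\delta$, the corner angles are at most $\theta$, and all weakly minimal points lie on the lower graph over $\{|p|<\rho_1\}$. In that region $f(\cdot,1)=f(\cdot,0)+\delta$. Therefore $\phi_\xi(0)<\phi_\xi(1)$ for all $\xi\in C'\cap S$, and $x^*$ is not a set $w$-minimizer.

Let $s<1$, $y=(p,q)\in F(s)$ and $\rho=|p|$. If $q>f(\rho,s)$, or $\chi(\rho)=0$, or a) holds at $(\rho,s)$, then $y\in F(s_k)$ for some $s_k\to s^+$, and (4) holds. In the remaining case b) holds and $y$ is a corner. This proves i).

It remains to check (5) at such a corner when it is weakly minimal. Then $\chi=1$ near $\rho$. Suppose that $\rho>0$, and put $u=p/\rho$. The normals at $y$ are generated by the vectors $(-mu,1)$, $m_-\le m\le m_+$, where $m_\pm>0$ are the one-sided derivatives of $f(\cdot,s)$ at $\rho$. One of these vectors lies in $C'$, and so does $e=(0,1)$. By convexity, $\xi=(-m_-u,1)\in C'$. By b),

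$$y_k=\big((\rho-d_k)u,\ f(\rho-d_k,s)-\delta bd_k\big)\in F(s_k).$$

Also $(y_k-y)/d_k\to v=(-u,-m_--\delta b)$, and $\langle\xi,v\rangle=-\delta b<0$. Passing to a subsequence, we see that $F'(s,y;1-s)$ contains $v_\infty$ or a nonnegative multiple of $v$. This gives (6), and hence (5).

If $\rho=0$, take any unit $u\perp e$ and the normal $\xi=(-m_+u,1)$, which lies in $C'$ because $m_+\le9\delta$. The other sign in b) gives $v=(u,m_+-\delta b)$, with the same conclusion. This proves ii).

For the last assertion, take instead $0<\rho_1<\rho_2$ and $\delta$ so small that all unit normals on the lower graph over $\{|p|\le\rho_2\}$ lie in $\operatorname{int}C'$. Then all corners are proper. The proof of i) is unchanged, and $\phi_e(0)=-1<-1+\delta=\phi_e(1)$. □

### 4.2. The corner angle.

Here the idea is to cut a piece off the value by a half-space whose normal is outside $C'$, and then to restore slightly less than was removed.

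**Theorem 4.2.** *For every $\theta>r_C$ there is a Lipschitz function $F:[0,1]\rightsquigarrow Y$, whose values are convex bodies, with corner angles at most $\theta$ and with properties* i) *and* ii) *of Theorem* 4.1.

**Proof.** *Step 1: the cutting directions.* Fix $\alpha$ with $r_C<\alpha<\min(\theta,\pi/2)$. For each $\xi\in C'\cap S$ there is $\eta\in S\setminus(C'\cup-C')$ such that $\langle\xi,\eta\rangle>\cos\alpha$ and $\xi-b\eta\in\operatorname{int}C'$ for all small $b>0$. Indeed, if $\xi$ is interior to $C'$, take $\eta\notin C'$ close to a point of $S\setminus\operatorname{int}C'$ nearest to $\xi$. If $\xi$ is on the boundary, normalize $\xi-\varepsilon e$ with small $\varepsilon>0$.

Put $H(\eta,t)=\{y\mid\langle\eta,y\rangle\ge t\}$. If $\xi'-b\eta\in C'$ and $y\in(B+C)\cap H(\eta,-\cos\alpha)$, then

$$\langle\xi',y\rangle\ge-|\xi'-b\eta|-b\cos\alpha.$$

For $\xi'=\xi$ the right-hand side equals $-1+b(\langle\xi,\eta\rangle-\cos\alpha)+O(b^2)$, which exceeds $-1$ for small $b$. By continuity and compactness, there are open sets $U_1,\dots,U_m\subset S$ covering $C'\cap S$, vectors $\eta_i\in S\setminus(C'\cup-C')$ and $\delta_0>0$ with

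$$\langle\xi,y\rangle\ge-1+\delta_0\quad\text{for }\xi\in U_i,\ y\in(B+C)\cap H(\eta_i,-\cos\alpha). \tag{14}$$

Put $d=\min_i\operatorname{dist}(\eta_i,C'\cup-C')>0$.

*Step 2: the function $F$.* Choose smooth $\psi_i\ge0$ on $S$, supported in $U_i$, with sum $1$ on $C'\cap S$. Extend them positively homogeneously of degree one. For small $\delta\in(0,\delta_0)$, the formula

$$\min_{y\in B_i}\langle\xi,y\rangle=-|\xi|+\delta(\psi_1+\dots+\psi_i)(\xi),\quad i=0,\dots,m,$$

defines convex bodies $B=B_0\supset\dots\supset B_m$ with $0$ in their interiors. They have no corners, since the right-hand side remains concave after adding $\frac12|\xi|$, so that $\frac12B$ is a Minkowski summand. Differentiating the formula shows that the unit normal at $y\in\partial B_i$ is $-y+O(\delta)$.

The sets $D_i=B_i+C$ also have no corners. They are described by the supporting inequalities of $B_i$ with $\xi\in C'\cap S$. So (14) gives

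$$D_{i-1}\cap H(\eta_i,-\cos\alpha)=D_i\cap H(\eta_i,-\cos\alpha). \tag{15}$$

Fix a small $\kappa\in(0,d)$, and put $G_i=D_i\cap\{\langle e,y\rangle\le1+1/\kappa\}$. These sets are compact, say $G_i\subset RB$.

Divide $[0,1]$ into $m$ stages. In the first half of stage $i$, let $F$ run through $G_{i-1}\cap H(\eta_i,t)$ as $t$ increases linearly from $-R$ to $-\cos\alpha$. In the second half, let it run through $G_i\cap H(\eta_i,t)$ as $t$ decreases linearly back to $-R$. The halves fit together by (15). For $t<t'\le-\cos\alpha$, multiplication by $t'/t$ maps $G_j\cap H(\eta_i,t)$ into $G_j\cap H(\eta_i,t')$, so $F$ is Lipschitz. For all $\xi\in C'\cap S$ we have $\phi_\xi(0)=-1<-1+\delta=\phi_\xi(1)$. Hence $x^*$ is not a set $w$-minimizer.

*Step 3: the angles.* Each value has the form $D_j\cap H(\eta,t)\cap\{\langle e,y\rangle\le1+1/\kappa\}$, and $0$ is interior to all three sets. Its normals at $y$ are therefore the vectors

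$$\xi=a\nu+b\eta-\lambda e,\qquad a,b,\lambda\ge0.$$

Here $\nu\in C'\cap S$ is the normal of $D_j$ at $y$, and a term is absent unless its constraint is active. If $y\in\operatorname{int}D_j$, no such $\xi\ne0$ lies in $C'$, because $\eta\notin C'$. So every weakly minimal point lies on $\partial D_j$.

Write such a point as $y=y_0+c$ with $y_0\in B_j$ and $c\in C$. Then $\nu=-y_0+O(\delta)$ and $\langle\nu,c\rangle=0$. If the second constraint is active, $\langle\eta,c\rangle\le1$. If the third is active, $\langle e,c\rangle\ge1/\kappa$. A unit normal $\xi\in C'$ satisfies

$$0\le\langle\xi,c\rangle=b\langle\eta,c\rangle-\lambda\langle e,c\rangle,$$

and so $\lambda\le\kappa b$. In particular, $b=0$ implies $\xi=\nu$.

If $b>0$ for some such $\xi$, then $\langle\eta,c\rangle\ge0$, so $\langle\eta,y_0\rangle\le t\le-\cos\alpha$. The arc from $\nu$ to $\eta$ then has length at most $\alpha+O(\delta)$. Since $|a\nu+b\eta|\ge bd$, every unit normal in $C'$ is within the angle $\arcsin(\kappa/d)$ of this arc. Thus the corner angles are at most $\alpha+O(\delta)+2\arcsin(\kappa/d)$, which is less than $\theta$ for small $\delta$ and $\kappa$.

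*Step 4: the inequalities.* At a time $s<1$, use the description of $F$ that is valid immediately to the right of $s$. If $t$ is decreasing, or if $\langle\eta,y\rangle>t$, then $y$ remains in the value for a while, and (4) holds. So let $t$ be increasing and $\langle\eta,y\rangle=t$.

If another constraint is active, then $y$ is a corner, because $\eta$ is parallel to neither $\nu$ nor $e$. If none is, choose $c'\in C$ with $\langle\eta,c'\rangle<0$. A large multiple of $-c'$ then belongs to $F'(s,y;1-s)$. This proves i).

Finally, let $y=y_0+c$ be weakly minimal. Put $v_0=\eta-\langle\eta,\nu\rangle\nu$, so that $|v_0|\ge d$. Take $v=v_0$ if the third constraint is inactive, and $v=v_0-|v_0|\,c/\langle e,c\rangle$ if it is active. In both cases

$$\langle\nu,v\rangle=0,\qquad\langle\eta,v\rangle\ge|v_0|(|v_0|-\kappa)>0,$$

and in the second case also $\langle e,v\rangle\le0$. Hence $v$ is tangent to the convex set $G_j$ at $y$. Since $\langle\eta,v\rangle>0$ and $t$ has finite speed, a large multiple of $v$ belongs to $F'(s,y;1-s)$. So (6) holds for $\nu\in N(s,y)$, and $x^*$ solves (5). □

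Steps 3 and 4 do not use $\alpha>r_C$. If $r(\xi)<\alpha<\min(\theta,\pi/2)$, a single cut therefore gives a Lipschitz function with corner angles at most $\theta$ and a solution of (5) that does not minimize $\phi_\xi$. So for $\theta>0$ the solution in Theorem 3.2 need not be a set $a$-minimizer, and the range of weights given there is exact apart from the case $r(\xi)=\theta$.

We do not know whether $x^*$ must still be a set $w$-minimizer in Theorem 3.2 at the critical angle $\theta=r_C$.

## REFERENCES

[1] J.-P. Aubin. Viability Theory, Boston, Birkhäuser, 1991.

[2] G. P. Crespi, I. Ginchev, M. Rocca. Minty variational inequalities, increase along rays property and optimization, *J. Optim. Theory Appl.*, **123** (2004), 479–496.

[3] G. P. Crespi, I. Ginchev, M. Rocca. A note on Minty type vector variational inequalities, *RAIRO Oper. Res.*, **39** (2005), 253–273.

[4] G. P. Crespi, I. Ginchev, M. Rocca. Some remarks on the Minty vector variational principle, *J. Math. Anal. Appl.*, **345** (2008), 165–175.

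[5] G. P. Crespi, I. Ginchev, M. Rocca. Minty variational principle for set-valued variational inequalities, *Pac. J. Optim.*, **6** (2010), 39–56.

[6] G. P. Crespi, M. Rocca, C. Schrage. Variational inequalities characterizing weak minimality in set optimization, arXiv:1407.4292.

[7] G. P. Crespi, C. Schrage. Applying set optimization to weak efficiency, arXiv:1403.2860.

[8] F. Giannessi. On Minty variational principle, In: New Trends in Mathematical Programming, 93–99, Dordrecht, Kluwer, 1997.

[9] I. Ginchev, M. Rocca. Minty variational principle in set-valued optimization, In: Mathematics and Education in Mathematics, Proc. 37th Spring Conference of the Union of Bulgarian Mathematicians, Borovetz, 2008.

[10] R. T. Rockafellar. Convex Analysis, Princeton, Princeton Univ. Press, 1970.

[11] H. Sagan. Space-Filling Curves, New York, Springer, 1994.

[12] X. M. Yang, X. Q. Yang, K. L. Teo. Some remarks on the Minty vector variational inequality, *J. Optim. Theory Appl.*, **121** (2004), 193–201.

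[13] L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces, *Czechoslovak Math. J.*, **29** (1979), 340–348.
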